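\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RM}{\mathcal{R}_M}
\newcommand{\RH}{\mathcal{R}_H}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Regret for Dueling Bandits:\\ From the Maximin Winner to the Best Action in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lekang and Lamperski proved that, in Dueling Bandits with $A$ actions and $T$ rounds, Thompson Sampling has Bayesian regret at most $A\sqrt{T\log(A)/2}$ against a Maximin winner. We reduce this to $\sqrt{(A-1)T/2}$. We then strengthen the benchmark to the best action in hindsight, remove the prior, and show that the optimal regret is of exact order $\min\{T,\sqrt{ATL}\}$, where $L=\log(2+\min\{A,\,T/A+\log A\})$. The previous bounds were $\Omega(\sqrt{AT})$ and $O(\sqrt{AT\log A})$, and neither is tight in general. One algorithm with one parameter attains, up to constants, every achievable pair of regrets for the two benchmarks. As a consequence, finding a von Neumann winner to a small constant accuracy takes $\Theta(A\log\log A)$ duels, where the classical bound is $O(A\log A)$.
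\end{abstract}

\section{Introduction}

In Dueling Bandits \cite{YJ09,YBKJ12}, a learner repeatedly selects two of $A$ actions and is told only which of them won. Algorithms such as RUCB \cite{ZWMR14}, RMED \cite{KHKN15} and DTS \cite{WL16} have regret logarithmic in the horizon $T$, with factors that grow as the preference gaps shrink. Lekang and Lamperski \cite{LL19} gave bounds that involve no gaps and need no Condorcet winner. Their Theorem 4.1 bounds the Bayesian regret of Thompson Sampling against a Maximin winner by $A\sqrt{T\log(A)/2}$, and their Theorem 4.3 gives $O(\sqrt{AT\log A})$ for SparringExp3.P. Saha and Gaillard \cite{SG22} later obtained $4\sqrt{AT}+1$ against any one fixed action, which is the optimal order. See \cite{AGS26} for an extension to duels among several actions.

A bound against one fixed action leaves open whether some other action beats the learner's selections on a given run. The regret against the best action in hindsight, introduced by Dud\'ik et al.\ \cite{DHSSZ15}, rules this out. It is never negative, and on every run it is at least the regret against the Maximin winner. The best worst-case upper bound that we know for it is $O(\sqrt{AT\log A})$ \cite{DHSSZ15,SGu22}, and the best lower bound is the usual $\Omega(\sqrt{AT})$.

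Our contributions are as follows: (1) we lower the bound of \cite{LL19} for Thompson Sampling to $\sqrt{(A-1)T/2}$, under the same assumptions; (2) we give an algorithm that needs no prior and controls both regrets, with $\log A$ replaced by a factor $L$ that can be as small as $\log\log A$; (3) we prove a matching lower bound for all $A$ and $T$, which also determines the trade-off between the two regrets; and (4) we determine the number of duels needed to find an approximate von Neumann winner. Items (2) and (3) together are the main result.

\section{Background}

\subsection{Dueling Bandits}

There are $A\ge2$ actions and an unknown matrix $X\in[0,1]^{A\times A}$ with $X(i,j)+X(j,i)=1$. In round $t=1,\dots,T$ the learner selects $I_t$ and $J_t$, using the history $H_t$ of the earlier rounds. It observes $Y_t\sim\mathrm{Bernoulli}(X(I_t,J_t))$, where $Y_t=1$ means that $I_t$ won. We write $D(i,j)=X(i,j)-1/2$. The matrix $D$ is skew-symmetric, so $q^\top Dq=0$ for every vector $q$.

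For Thompson Sampling, $X$ is a function of a parameter $\theta$ drawn from an arbitrary known prior. Everywhere else $X$ is fixed and arbitrary. Logarithms are natural.

\subsection{Optimal Actions}

A \emph{Condorcet winner} is an action $i$ with $D(i,j)>0$ for all $j\ne i$. A \emph{Maximin winner} $i^*_M$ maximizes $\min_jD(i,j)$. A Maximin winner always exists, and it is the Condorcet winner when there is one.

The \emph{exploitability} of a distribution $q$ over actions is
\[
\ex(q)=\max_k\,(Dq)_k\ \ge\ q^\top Dq=0.
\]
A distribution with $\ex(q)=0$ is a \emph{von Neumann winner} \cite{DHSSZ15}.

\subsection{Regret}

Let $\bar q$ be the empirical distribution of the $2T$ selected actions. The regret against action $k$, and the \emph{hindsight regret}, are
\[
R_T(k)=\frac12\sum_{t=1}^T\big(D(k,I_t)+D(k,J_t)\big)=T\,(D\bar q)_k,
\qquad
R_T^*=\max_kR_T(k)=T\ex(\bar q).
\]
The quantity bounded in Theorem 4.1 of \cite{LL19} is $\E[R_T(i_M^*)]$. For a given algorithm, define the two worst-case values
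\[
\RM=\sup_X\ \max_{i_M^*}\ \E[R_T(i_M^*)],\qquad\qquad \RH=\sup_X\ \E[R_T^*],
\]
where the maximum is over the Maximin winners of $X$. Then $\RM\le\RH\le T/2$.

\section{Algorithms}

\subsection{Thompson Sampling for Dueling Bandits}

Algorithm 1 is that of \cite{LL19}. Here $i_M^*(\theta)$ is the Maximin winner under $\theta$. Ties are broken by a fixed rule, the same one in the algorithm and in the regret.

\begin{algorithm}[H]
\caption{Thompson Sampling with Maximin Winners \cite{LL19}}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Sample $\theta'$ and $\theta''$ independently from the posterior given $H_t$
\State Duel $I_t=i_M^*(\theta')$ against $J_t=i_M^*(\theta'')$ and record $Y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Mirror Descent in Self-Play for Dueling Bandits}

Given $\gamma>0$, define a convex function $\psi$ on $[0,1]$ by $\psi(0)=0$ and
\[
\psi'(x)=-2\log\bigg(1+\frac1{\sqrt{A(x+\gamma)}}\bigg),
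\qquad\text{so that}\qquad
h(x):=\frac1{\psi''(x)}=(x+\gamma)\Big(1+\sqrt{A(x+\gamma)}\Big).
\]
Let $\Psi(p)=\sum_i\psi(p(i))$, and let $B(u,p)=\Psi(u)-\Psi(p)-\langle\nabla\Psi(p),u-p\rangle$ be its Bregman divergence.

\begin{algorithm}[H]
\caption{Mirror Descent in Self-Play}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\lambda\ge1$
\Statex \textbf{Init:} $\gamma=\lambda/\sqrt{AT}$ and $p_1$ uniform
\For{$t=1,\dots,T$}
\State Sample $I_t$ and $J_t$ independently from $p_t$ and record $Y_t$
\State Set $\hl_t(i)=(1-Y_t)\,\mathbf 1\{i=I_t\}/(p_t(i)+\gamma)$ for every $i$
\State Set $p_{t+1}=\argmin_p\,\{\gamma\langle p,\hl_t\rangle+B(p,p_t)\}$, over all distributions $p$
\EndFor
\end{algorithmic}
\end{algorithm}

The update needs only a one-dimensional search. By the optimality conditions,
\[
p_{t+1}(i)=\bigg(\frac1{A(\nu w_i-1)^2}-\gamma\bigg)_+,
\qquad
w_i=\bigg(1+\frac1{\sqrt{A(p_t(i)+\gamma)}}\bigg)e^{\gamma\hl_t(i)/2},
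\]
where $\nu>1/\min_iw_i$ is chosen to make the entries sum to one.

\subsection{Comparison to State-of-the-Art}

Sparring \cite{AKJ14} plays two bandit algorithms against each other. Sampling both actions from one distribution appears in \cite{GUC15,SG22}, and self-play for skew-symmetric games in \cite{GK95}. The estimate $\hl_t$ is the implicit exploration estimate of \cite{KNVM14,Neu15}.

Algorithm 2 differs from these methods in its regularizer. Above probability $1/A$, it behaves like the Tsallis regularizer of INF \cite{AB09}, which avoids a factor $\log A$. Below $1/A$, it behaves like a shifted entropy, so an action that has lost its weight can regain it quickly. Keeping the divergence bounded in order to obtain guarantees on every interval is a familiar device from tracking problems \cite{HW01}.

\section{Theoretical Results}

We state the results here and prove them in Appendix A. They hold for all $A\ge2$ and $T\ge1$. Throughout,
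\[
L=\log\Big(2+\min\Big\{A,\ \frac TA+\log A\Big\}\Big)\ \ge\ 1.
\]

\paragraph{Theorem 4.1} \textit{For any prior, let $S=\sum_k\sqrt{\P(i_M^*=k)}$. The Bayesian regret of Algorithm 1 satisfies}
\[
\E[R_T(i_M^*)]\ \le\ \sqrt{\frac{(S^2-1)\,T}2}\ \le\ \sqrt{\frac{(A-1)\,T}2}.
\]
The proof uses the information ratio method \cite{RV16} with the square-root potential of \cite{LS19}. It counts each duel as evidence about both participants, and it uses the fact that the ratio falls along with the potential.

\paragraph{Theorem 4.2} \textit{For every $\lambda\ge1$ and every matrix $X$, Algorithm 2 satisfies}
\[
\max_k\E[R_T(k)]\le11\lambda\sqrt{AT},
\qquad\qquad
\E[R_T^*]\le\Big(22\lambda+\frac{10L}\lambda\Big)\sqrt{AT}.
\]
\textit{In particular, $\lambda=\sqrt L$ gives $\RH\le32\sqrt{ATL}$.}

\medskip\noindent
The usual factor $\log A$ comes from a union bound over all actions. We instead keep, in the analysis only, a short list of leading actions at each of a few checkpoints. Sparse approximation of mixed strategies \cite{Alt94,LY94} shows that few lists are possible. An action off the list is then controlled by the average over the list, in the spirit of quantile regret \cite{CFH09}. An action needs its own confidence bound only after it joins a list.

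\paragraph{Theorem 4.3} \textit{There is a universal constant $c>0$ such that every algorithm satisfies}
\[
\RM\ge\frac1{40}\min\{T,\sqrt{AT}\},\qquad
\RH\ge c\min\Big\{T,\frac{ATL}{\RM}\Big\},\qquad
\RH\ge c\min\{T,\sqrt{ATL}\}.
\]
The first inequality is standard, and its proof follows \cite{ACFS02}. For the others we hide many strong actions, so that one is likely to be missed. This idea is used against adaptive adversaries in \cite{BCC26}. For a fixed matrix we also need finding most of the strong actions to be insufficient. We arrange this by giving them different counters, all of which the learner must play.

\paragraph{Theorem 4.4} \textit{Consider procedures that make $T$ duels, at no cost, and then output a distribution $\hq$. There is a universal constant $c>0$ such that}
\[
c\min\Big\{1,\sqrt{AL/T}\Big\}\ \le\ \inf_{\text{procedures}}\ \sup_X\ \E[\ex(\hq)]\ \le\ 32\min\Big\{1,\sqrt{AL/T}\Big\}.
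\]
\textit{Hence, for $\delta$ below a universal constant, the number of duels needed to guarantee $\E[\ex(\hq)]\le\delta$ is}
\[
\Theta\Big(\frac A{\delta^2}\,\log\big(2+\min\{A,\ \delta^{-1}+\log A\}\big)\Big).
\]
The proof reuses Theorem 4.2 and the matrices built for Theorem 4.3.

\subsection{Comparison to State-of-the-Art}

The table takes $T\ge A$, and omits the trivial cap $T$ on the regret.

\begin{center}
\begin{tabular}{lll}
\toprule
Quantity & Previous & This paper\\
\midrule
Bayesian regret of Algorithm 1 & $A\sqrt{T\log(A)/2}$ \cite{LL19} & $\sqrt{(A-1)T/2}$\\
Hindsight regret, upper bound & $O(\sqrt{AT\log A})$ \cite{DHSSZ15} & $O(\sqrt{ATL})$\\
Hindsight regret, lower bound & $\Omega(\sqrt{AT})$ & $\Omega(\sqrt{ATL})$\\
Duels for small constant exploitability & $O(A\log A)$ \cite{DHSSZ15} & $\Theta(A\log\log A)$\\
\bottomrule
\end{tabular}
\end{center}

Against the Maximin winner, other algorithms already attain the order $\sqrt{AT}$. Relative to them, Theorem 4.1 improves the constant. That constant is $4$ in \cite{SG22}, and it becomes $\sqrt2$ to leading order if their reduction is applied to the bandit algorithm of \cite{ZL19}. Ours is $1/\sqrt2$, for the Bayesian regret.

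For the hindsight regret, Theorems 4.2 and 4.3 determine the minimax order at every horizon. When $T=A^{1+o(1)}$, we have $L=o(\log A)$ and the upper bound is new. For example, the regret is $o(T)$ as soon as $T\gg A\log\log A$, whereas the earlier bound is vacuous until $T$ is of order $A\log A$. When $T\ge A^{1+a}$ for a fixed $a>0$, we have $L=\Theta(\log A)$. There the new content is the lower bound: the logarithm cannot be removed, even though the matrix is fixed. Instance-dependent bounds such as \cite{BKSZ16} contain additive terms that depend on $X$, and do not address this question.

The two theorems also describe the whole trade-off. Take any algorithm with $T\ge A$, and set $\lambda=\min\{\sqrt L,\,40\RM/\sqrt{AT}\}$. Then Algorithm 2 matches both its $\RM$ and its $\RH$ up to universal constants. In particular, the optimal order $\RM=O(\sqrt{AT})$ forces $\RH=\Omega(\min\{T,L\sqrt{AT}\})$, and $\lambda=1$ attains both. A related conflict between the mean and the tail of the regret is known for ordinary bandits \cite{GL16}.

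For ordinary bandits with an adaptive adversary, regret of order $\sqrt{AT\log A}$ is unavoidable once $T$ is a large multiple of $A\log A$ \cite{BCC26}. Theorem 4.2 therefore cannot be obtained by inserting an adversarial guarantee into Sparring. Finally, a duel can be simulated from one entry of $X$. So Theorem 4.4 also lowers the $O(A\delta^{-2}\log A)$ entries read by the algorithm of Grigoriadis and Khachiyan \cite{GK95} for skew-symmetric games, whenever $1/\delta=A^{o(1)}$. This comparison concerns entries read, not running time.

\section{Conclusion}

We sharpened the Thompson Sampling bound of \cite{LL19}, strengthened its benchmark to the best action in hindsight, and found the optimal regret for that benchmark together with its trade-off against the Maximin regret. The results are theoretical, and the constants in Theorems 4.2--4.4 are not optimized. We leave open the optimal hindsight regret at long horizons when a Condorcet winner is promised to exist.

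\appendix
\section{Theoretical Results}

We write $\E_t$ for expectation conditioned on $H_t$. Other notation is local to each proof, except that Section A.4 continues Section A.3.

\subsection{Proof of Theorem 4.1}

Fix a round $t$. Let $p_k=\P(i_M^*=k\mid H_t)$ and $S_t=\sum_k\sqrt{p_k}\in[1,\sqrt A]$. All sums below run over the support of $p$. Define
\[
x_{ij}=\E_t[X(i,j)],\qquad x^k_{ij}=\E_t[X(i,j)\mid i_M^*=k],\qquad
\delta_{ij}=x^i_{ij}-x_{ij},\qquad d=\sum_{i\ne j}p_i^{3/2}p_j\delta_{ij}^2.
\]
Note that $\delta_{ii}=0$ and $d\le\sum_ip_i^{3/2}$.

Given $H_t$, the actions $I_t,J_t$ are independent draws from $p$, independent of $\theta$. Also $\sum_{i,j}p_ip_jx_{ij}=1/2$. So the conditional expected regret of the round is $r=\sum_{i\ne j}p_ip_j\delta_{ij}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ratio}
r^2\le d\sum_{i\ne j}\sqrt{p_i}\,p_j=d\Big(S_t-\sum_ip_i^{3/2}\Big)\le d\,(S_t-d).
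\end{equation}

Next we bound the decrease of $S_t$. For $a,b\in[0,1]$, write $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. Since $a-b=\sin(\alpha+\beta)\sin(\alpha-\beta)$,
\[
\sqrt{ab}+\sqrt{(1-a)(1-b)}=\cos(\alpha-\beta)\le\sqrt{1-(a-b)^2}\le1-\tfrac12(a-b)^2.
\]
Bayes' rule therefore gives
\begin{align}
\E_t[S_{t+1}]&=\sum_{i,j}p_ip_j\sum_k\sqrt{p_k}\,\Big(\sqrt{x^k_{ij}x_{ij}}+\sqrt{(1-x^k_{ij})(1-x_{ij})}\Big)\nonumber\\
&\le S_t-\frac12\sum_{i\ne j}p_ip_j\sum_k\sqrt{p_k}\,(x^k_{ij}-x_{ij})^2\ \le\ S_t-d.\label{eq:drop}
\end{align}
The last step keeps the terms $k=i$ and $k=j$, and uses $x^j_{ij}-x_{ij}=-\delta_{ji}$. In particular, $S_t-d\ge1$.

The function $f(s)=\sqrt{(s^2-1)/2}$ is increasing and concave on $[1,\infty)$. We claim that the conditional expected regret of the last $n=T-t+1$ rounds is at most $\sqrt n\,f(S_t)$. This is clear for $n=0$. If it holds for $n-1$, then by Jensen's inequality and \eqref{eq:drop}, the regret of the last $n$ rounds is at most
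\[
r+\sqrt{n-1}\,f(S_t-d)\le\sqrt n\,\sqrt{r^2+f(S_t-d)^2}\le\sqrt n\,\sqrt{f(S_t)^2-d^2/2}\le\sqrt n\,f(S_t).
\]
Here we used Cauchy--Schwarz and then \eqref{eq:ratio}. Taking $t=1$ proves the theorem. \done

\subsection{Proof of Theorem 4.2}

Let $\eps=A\gamma$, so that $\eps T=\lambda\sqrt{AT}$ and $1/\gamma=\sqrt{AT}/\lambda$. If $\eps>1$, both claimed bounds exceed $T$. We may therefore assume that
\begin{equation}\label{eq:range}
\sqrt{A/T}\le\eps\le1,\qquad\text{and we note that}\qquad 1/\gamma\le\sqrt{AT}\le\eps T.
\end{equation}
Put $\kappa=2+T/A+\log A\ge3$, so that $L=\min\{\log(2+A),\log\kappa\}$. Let $\ell_t(k)=1/2-(Dp_t)_k$ be the probability that $k$ loses to a draw from $p_t$. Define
\[
G_s(k)=\sum_{t=1}^s(Dp_t)_k,\qquad\qquad W_{s,s'}(k)=\sum_{t=s+1}^{s'}\big(\hl_t(k)-\ell_t(k)\big).
\]
The difference $R_T(k)-G_T(k)$ is a sum of martingale differences, each confined to an interval of length one. By Hoeffding's lemma,
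\begin{equation}\label{eq:RG}
\E[R_T(k)]=\E[G_T(k)],\qquad
\E[R_T^*]-\E\big[\max_kG_T(k)\big]\le\sqrt{T\log(A)/2}\le\eps T.
\end{equation}

We need two lemmas. The first controls every action on every interval, apart from its estimation error.

\medskip\noindent\textbf{Lemma 1.} \textit{There is a random variable $Z\ge0$ with $\E[Z]\le7\eps T$ such that, for all $k$ and all $0\le s\le s'\le T$,}
\[
G_{s'}(k)-G_s(k)\le Z+\frac{\beta_s}\gamma+W_{s,s'}(k),
\]
\textit{where $\beta_0=4$, and $\beta_s=4\log\kappa$ for $s\ge1$.}

\medskip\noindent\textbf{Proof.} Let
\[
v_t=\frac{1+\sqrt{A(p_t(I_t)+\gamma)}}{p_t(I_t)+\gamma}.
\]
By Cauchy--Schwarz, $\E_t[v_t]\le A+\sum_i\sqrt{A(p_t(i)+\gamma)}\le A+A\sqrt{1+\eps}\le3A$.

Let $e_k$ be the point mass at $k$. First-order optimality of $p_{t+1}$ gives
\[
\gamma\langle p_t-e_k,\hl_t\rangle\le B(e_k,p_t)-B(e_k,p_{t+1})+\Big[\gamma\langle p_t-p_{t+1},\hl_t\rangle-B(p_{t+1},p_t)\Big].
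\]
Put $y=p_t(I_t)-p_{t+1}(I_t)$. If $y\le0$, the bracket is at most zero. If $y>0$, then $B(p_{t+1},p_t)\ge y^2/(2h(p_t(I_t)))$, because $h$ is increasing. In both cases the bracket is at most $\gamma^2h(p_t(I_t))\hl_t(I_t)^2/2\le\gamma^2v_t/2$. Moreover,
\[
\langle p_t,\hl_t\rangle=(1-Y_t)\Big(1-\frac\gamma{p_t(I_t)+\gamma}\Big)\ge1-Y_t-\gamma v_t.
\]
Combining these bounds with $(Dp_t)_k=1/2-\ell_t(k)$ yields
\[
(Dp_t)_k\le\Big(Y_t-\frac12\Big)+\frac32\gamma v_t+\frac{B(e_k,p_t)-B(e_k,p_{t+1})}\gamma+\hl_t(k)-\ell_t(k).
\]
Summing over $s<t\le s'$ gives the claim with $B(e_k,p_{s+1})$ in place of $\beta_s$, and with
\[
Z=2\max_{u\le T}\Big|\sum_{t\le u}\Big(Y_t-\frac12\Big)\Big|+\frac32\gamma\sum_{t=1}^Tv_t.
\]
Skew-symmetry gives $\E_t[Y_t]=1/2$. So by Doob's $L^2$ inequality, $\E[Z]\le2\sqrt T+\frac92\eps T\le7\eps T$.

It remains to bound the divergence. Since $p_1$ is uniform and $\psi(1)\le0$,
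\[
B(e_k,p_1)=\psi(1)-A\psi(1/A)\le A\int_0^{1/A}\frac{2\,dx}{\sqrt{Ax}}=4.
\]
In general, $\psi'$ takes values in $[-2\log(1+\eps^{-1/2}),0]\subseteq[-2\log\kappa,0]$. Hence, for every distribution $p$,
\[
B(e_k,p)\le\langle\nabla\Psi(e_k)-\nabla\Psi(p),e_k-p\rangle\le2\log\kappa\cdot\|e_k-p\|_1\le4\log\kappa.
\]
\done

The second lemma is a form of Neu's inequality \cite{Neu15}. What matters here is that the sum over a set of actions obeys the same bound as a single action.

\medskip\noindent\textbf{Lemma 2.} \textit{Fix $s\le s'$, and let $U$ be a set of actions determined by the first $s$ rounds. Then}
\[
\E\Big[\exp\Big(\gamma\sum_{k\in U}W_{s,s'}(k)\Big)\Big]\le1.
\]

\noindent\textbf{Proof.} For $p>0$ we have $e^{\gamma/(p+\gamma)}\le1+\gamma/p$. At most one coordinate of $\hl_t$ is nonzero, and it is coordinate $k$ with conditional probability $p_t(k)\ell_t(k)$. So for $t>s$,
\[
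\E_t\Big[\exp\Big(\gamma\sum_{k\in U}\hl_t(k)\Big)\Big]\le1+\gamma\sum_{k\in U}\ell_t(k)\le\exp\Big(\gamma\sum_{k\in U}\ell_t(k)\Big).
\]
Now apply the tower rule. \done

\medskip
We combine Lemma 2 with the following consequence of Jensen's inequality:
\begin{equation}\label{eq:max}
\text{if }\ \E[e^{\xi_a}]\le1\ \text{ for }a=1,\dots,n,\quad\text{then}\quad\E\big[\max_a(\xi_a)_+\big]\le\log(1+n).
\end{equation}

\paragraph{Fixed actions and long horizons.} We have $\E[W_{0,T}(k)]\le0$. So Lemma 1, \eqref{eq:range} and \eqref{eq:RG} give $\E[R_T(k)]\le11\eps T$, which is the first claim of the theorem. Applying \eqref{eq:max} to the $A$ variables $\gamma W_{0,T}(k)$ gives
\begin{equation}\label{eq:long}
\E[R_T^*]\le12\eps T+\frac{\log(1+A)}\gamma.
\end{equation}
It remains to prove that
\begin{equation}\label{eq:short}
\E[R_T^*]\le22\eps T+\frac{10\log\kappa}\gamma.
\end{equation}

\paragraph{Lists of leading actions.} Set
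\[
M=\lceil1/\eps\rceil,\qquad m=\lceil\eps^{-2}\log(2A)\rceil,\qquad N=\lceil m\log A\rceil.
\]
Since $\eps^{-2}\le T/A$, we have $1+M\le\kappa$, $m\le\kappa^2$ and $N\le\kappa^3$. If $N\ge A$, then \eqref{eq:long} implies \eqref{eq:short}. So assume $N<A$.

Let $\mathcal Q$ be the set of averages of $m$ point masses, so that $|\mathcal Q|\le A^m$. For every distribution $p$ there is a $q\in\mathcal Q$ with $\|D(p-q)\|_\infty\le\eps$. Indeed, by Hoeffding's inequality, the average of $m$ independent draws from $p$ fails this with probability at most $2Ae^{-2m\eps^2}<1$.

For $q\in\mathcal Q$, let $U(q)$ consist of the $N$ actions with the largest values of $(Dq)_k$, with ties broken by index. Because the matrix is fixed, these sets are not random.

Take checkpoints $s_r=\lceil rT/M\rceil$ for $r=0,\dots,M$. For $r\ge1$, let $q_r$ be the first element of $\mathcal Q$, in some fixed order, that approximates $s_r^{-1}\sum_{t\le s_r}p_t$ in the above sense. Let $U_r=U(q_r)$, and let $U_0=\emptyset$. Then $U_r$ is determined by the first $s_r$ rounds, and
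\begin{equation}\label{eq:lead}
G_{s_r}(k)\le G_{s_r}(k')+2\eps T\qquad\text{whenever }k\notin U_r\text{ and }k'\in U_r.
\end{equation}

\paragraph{Two error terms.} Define
\[
V_1=\max_{1\le r\le M}\ \max_{q\in\mathcal Q}\ \Big(\frac1N\sum_{k\in U(q)}W_{0,s_r}(k)\Big)_+,
\qquad
V_2=\max_{1\le r\le M}\ \max_{k\in U_r}\ \big(W_{s_r,T}(k)\big)_+.
\]
For $V_1$, apply Lemma 2 to the deterministic sets $U(q)$. For $V_2$, apply it from time $s_r$ to the singleton containing the $l$-th element of $U_r$, for each $l\le N$. By \eqref{eq:max} and $N\ge m\log A$,
\begin{equation}\label{eq:V}
\E[V_1]\le\frac{\log(1+MA^m)}{N\gamma}\le\frac{2\log\kappa}\gamma,
\qquad
\E[V_2]\le\frac{\log(1+MN)}\gamma\le\frac{4\log\kappa}\gamma.
\end{equation}

\paragraph{Bounding every action.} Average \eqref{eq:lead} over $k'\in U_r$, and apply Lemma 1 with $s=0$. This gives
\begin{equation}\label{eq:off}
G_{s_r}(k)\le\Gamma:=2\eps T+Z+\frac4\gamma+V_1\qquad\text{for all }k\notin U_r.
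\end{equation}
The bound also holds for $r=0$, since $G_0=0$.

Now take any action $k$. If $k\notin U_M$, then $G_T(k)\le\Gamma$. Otherwise there is an $r\ge1$ with $k\in U_r\setminus U_{r-1}$, and we split the rounds into three parts.
\begin{itemize}
\item The rounds up to $s_{r-1}$ contribute at most $\Gamma$, by \eqref{eq:off}.
\item The next $s_r-s_{r-1}\le\eps T+1\le2\eps T$ rounds contribute at most $1/2$ each.
\item The rounds after $s_r$ contribute at most $Z+4\log(\kappa)/\gamma+V_2$, by Lemma 1.
\end{itemize}
Thus, on every run,
\[
\max_kG_T(k)\le3\eps T+2Z+\frac4\gamma+\frac{4\log\kappa}\gamma+V_1+V_2.
\]
By Lemma 1, \eqref{eq:range} and \eqref{eq:V}, the right side has expectation at most $21\eps T+10\log(\kappa)/\gamma$. Together with \eqref{eq:RG}, this proves \eqref{eq:short}. \done

\subsection{Proof of Theorem 4.3}

The lemmas below apply to any randomized procedure that makes $T$ duels and then outputs a distribution $\hq$. For regret we will take $\hq=\bar q$. We use the fact that Bernoulli laws $P,P'$ with means $a,b\in[1/4,3/4]$ satisfy
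\begin{equation}\label{eq:chi}
\mathrm{KL}(P\|P')\le\sum_y\frac{P(y)^2}{P'(y)}-1=\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2.
\end{equation}

\medskip\noindent\textbf{Lemma 3.} \textit{For every procedure, there is a matrix with a Condorcet winner $k$ such that $\E[(D\hq)_k]\ge\frac1{40}\min\{1,\sqrt{A/T}\}$.}

\medskip\noindent\textbf{Proof.} Let $\Delta=\frac1{10}\min\{1,\sqrt{A/T}\}$. Under $\P^0$ all duels are fair. Under $\P^k$ we have $D(k,j)=\Delta$ for $j\ne k$, and duels not involving $k$ are fair. Each duel involves at most two actions, so the chain rule and \eqref{eq:chi} give $\sum_k\mathrm{KL}(\P^0\|\P^k)\le\frac{32}3\Delta^2T$. By the inequalities of Pinsker and Jensen,
\[
\frac1A\sum_k\E^k[\hq(k)]\le\frac1A+\sqrt{\frac{16\Delta^2T}{3A}}\le\frac34.
\]
Under $\P^k$ we have $(D\hq)_k=\Delta(1-\hq(k))$, and the claim follows. \done

\medskip
With $\hq=\bar q$, Lemma 3 is the first inequality of the theorem.

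\paragraph{The matrices.} Fix $\eps>0$ and an integer $m\ge2$ with $32m\le A$. Let $b=\lfloor A/(32m)\rfloor$ and $n=16mb$, so that $A/4\le n\le A/2$. Choose a set $\mathcal C$ of $n$ actions, called \emph{challengers}, and split it into $16m$ groups of size $b$. The remaining actions form the set $\mathcal D$ of \emph{defenders}. We use two constructions.
\begin{itemize}
\item \emph{Type I} requires $\binom{16m}m\le A/2$ and $\eps\le1/12$. Each defender is assigned a set of $m$ groups, and every such set is used. Put $a(i,j)=2\eps$ if the group of challenger $i$ is assigned to defender $j$.
\item \emph{Type II} requires $\eps\le1/(12m)$. Each defender is assigned one group, and every group is used. Put $a(i,j)=2m\eps$ if the group of challenger $i$ is assigned to defender $j$.
\end{itemize}
In all other cases $a(i,j)=0$. In both types,
\begin{equation}\label{eq:col}
\sum_{i\in\mathcal C}a(i,j)=2m\eps b=\frac{\eps n}8\qquad\text{for every }j\in\mathcal D.
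\end{equation}
The unknown is a set $S\subseteq\mathcal C$ of strong challengers. For $i\in\mathcal C$ and $j\in\mathcal D$, let
\[
D_S(i,j)=-D_S(j,i)=\begin{cases}\ \ \eps-a(i,j)&\text{if }i\in S,\\-\eps-a(i,j)&\text{if }i\notin S.\end{cases}
\]
Duels within $\mathcal C$ and within $\mathcal D$ are fair. All winning probabilities lie in $[1/4,3/4]$. We write $\E^S$ for expectation under $D_S$.

\medskip\noindent\textbf{Lemma 4.} \textit{If $|S|\le m$, there is a distribution $u$, supported on Maximin winners of $D_S$, such that $u^\top D_Sq\ge\eps\,q(\mathcal C)$ for every distribution $q$.}

\medskip\noindent\textbf{Proof.} Every defender ties with all defenders, and has advantage at least $\eps$ over every challenger outside $S$.

Suppose that some defender is assigned all the groups that meet $S$. It then has advantage at least $\eps$ over the members of $S$ as well. Its row minimum is $0$, the largest possible value, so we can take $u$ to be the point mass on it.

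Otherwise the construction is of Type II, and $S$ meets $g$ groups with $2\le g\le m$. Choose one defender for each of these groups, and let $u$ be uniform on them. Its advantage over each $i\in S$ is $-\eps+2m\eps/g\ge\eps$. Every defender has row minimum $-\eps$, and every challenger has row minimum at most $\eps-2m\eps<-\eps$. So all defenders are Maximin winners. \done

\medskip
For $i\in\mathcal C$, let $N_i$ be the number of duels between $i$ and a defender. Let $c_1=1/4000$.

\medskip\noindent\textbf{Lemma 5.} \textit{Suppose that $\E^S[\sum_{i\in\mathcal C}N_i]\le c_1A\eps^{-2}\log m$ whenever $|S|\le m$. Then $\E^S[\ex(\hq)]\ge10^{-4}\eps$ for some $S$.}

\medskip\noindent\textbf{Proof.} Draw $S$ by including each challenger independently with probability $\rho=m/(10n)$. By Markov's inequality, $\P(|S|\ge m)\le1/10$.

Let $\mathcal F$ be generated by all duels, their outcomes and $\hq$. Let $\Lambda_i$ be the likelihood ratio of $i\in S$ to $i\notin S$, which is a product over the $N_i$ duels between $i$ and a defender. The law of each outcome depends on the status of at most one challenger. Therefore the posterior probability of a set $S_0$ satisfies
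\begin{equation}\label{eq:post}
\P(S=S_0\mid\mathcal F)\ \propto\ \prod_{i\in S_0}o_i,\qquad\text{where }o_i=\frac\rho{1-\rho}\Lambda_i.
\end{equation}
Given $S$, each factor of $1/\Lambda_i$ has conditional mean $1$ if $i\in S$. By \eqref{eq:chi}, it has conditional mean at most $1+22\eps^2$ if $i\notin S$. By the tower rule,
\begin{equation}\label{eq:super}
\E\big[\Lambda_i^{-1}e^{-22\eps^2N_i}\big]\le1.
\end{equation}

Let $Q$ be the $\mathcal F$-measurable set of challengers $i$ that satisfy all of
\[
\text{(a) }\sum_{j\in\mathcal D}a(i,j)\hq(j)\le\frac\eps2\,\hq(\mathcal D),\qquad
\text{(b) }22\eps^2N_i\le\log m,\qquad
\text{(c) }\Lambda_i\ge\frac{e^{-22\eps^2N_i}}{40}.
\]
We count the failures of each condition.
\begin{itemize}
\item By \eqref{eq:col}, condition (a) fails for at most $n/4$ challengers.
\item If (b) fails for more than $n/4$ challengers, then $\sum_iN_i>A\eps^{-2}\log(m)/352$. Given any $S$ with $|S|\le m$, this has probability at most $352c_1<1/10$.
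\item By \eqref{eq:super}, each challenger fails (c) with probability at most $1/40$. So more than $n/4$ fail it with probability at most $1/10$.
\end{itemize}
It follows that
\begin{equation}\label{eq:good}
\P\big(|S|<m\text{ and }|Q|\ge n/4\big)\ge7/10.
\end{equation}

Each $i\in Q$ has $o_i\ge\rho/(40m)=1/(400n)$. So $\sum_{i\in Q}o_i\ge1/1600$ when $|Q|\ge n/4$. Let $\mathcal E$ be the event that $|S|\le m$ and $S\cap Q\ne\emptyset$. The map $(S_0,i)\mapsto S_0\cup\{i\}$ is injective on pairs with $S_0\cap Q=\emptyset$ and $i\in Q$. So \eqref{eq:post} gives
\[
\P(\mathcal E\mid\mathcal F)\ge\Big(\sum_{i\in Q}o_i\Big)\,\P\big(|S|<m,\ S\cap Q=\emptyset\mid\mathcal F\big).
\]
Also, $\mathcal E$ contains the event that $|S|<m$ and $S\cap Q\ne\emptyset$. Hence $\P(|S|<m\mid\mathcal F)\le1601\,\P(\mathcal E\mid\mathcal F)$ whenever $|Q|\ge n/4$. By \eqref{eq:good}, $\P(\mathcal E)\ge0.7/1601>1/2500$.

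Finally, $\ex(\hq)\ge\eps/4$ on $\mathcal E$. If $\hq(\mathcal C)\ge1/2$, this follows from Lemma 4. Otherwise take $i\in S\cap Q$, for which (a) gives $(D_S\hq)_i\ge\eps\,\hq(\mathcal D)/2\ge\eps/4$. Exploitability is never negative, so its mean over $S$ and the run is at least $10^{-4}\eps$. \done

\paragraph{Choice of $m$.} Let
\[
m_1=\Big\lfloor\frac14\log\frac A2\Big\rfloor,\qquad
m_2=\Big\lfloor\min\Big\{\frac A{32},\Big(\frac TA\Big)^{1/4}\Big\}\Big\rfloor,\qquad m=\max\{m_1,m_2\}.
\]
Then $\log A\le4m+5$ and $\min\{A,T/A\}\le32(m+1)^4$, so $e^L\le39(m+1)^4$. Consequently,
\begin{equation}\label{eq:Lm}
L\le7\ \text{ if }m\le1,\qquad\qquad L\le12\log m\ \text{ if }m\ge2.
\end{equation}

Suppose first that $m\le1$. By Lemma 3, $\RH\ge\RM\ge T/40$ if $T\le A$, and $\RH\ge\RM\ge AT/(1600\RM)$ if $T>A$. Since $L\le7$, the second inequality of the theorem holds.

Now suppose that $m\ge2$, and set
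\[
\eps=\min\Big\{\frac1{12},\ \frac{c_1A\log m}{2\RM}\Big\}.
\]
If $m=m_1$, then $16m\le\binom{16m}m\le(16e)^m\le e^{4m}\le A/2$, and we use Type I. Otherwise $m=m_2$, so $32m\le A$ and $T\ge Am^4$. Lemma 3 then gives $\RM\ge Am^2/40$. Hence $\eps\le20c_1\log(m)/m^2\le1/(12m)$, and we use Type II.

For $|S|\le m$, the distribution $u$ of Lemma 4 is supported on Maximin winners, so
\[
\RM\ge\sum_ku(k)\,\E^S[R_T(k)]\ge\eps T\,\E^S[\bar q(\mathcal C)]\ge\frac\eps2\,\E^S\Big[\sum_{i\in\mathcal C}N_i\Big].
\]
By the choice of $\eps$, the hypothesis of Lemma 5 holds. Taking $\hq=\bar q$ gives $\RH\ge10^{-4}\eps T$. With \eqref{eq:Lm}, this is the second inequality of the theorem.

For the third, we may take $c\le1$. Since $\RM\le\RH$, the second inequality gives either $\RH\ge cT$ or $\RH^2\ge cATL$. \done

\subsection{Proof of Theorem 4.4}

For the upper bound, run Algorithm 2 with $\lambda=\sqrt L$ and output $\bar q$. Then $\ex(\bar q)=R_T^*/T\le1/2$, and Theorem 4.2 applies.

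For the lower bound, choose $m$ as in Section A.3. If $m\le1$, then $L\le7$ and Lemma 3 suffices. If $m\ge2$, set
\[
\eps=\min\Big\{\frac1{12},\ \sqrt{\frac{c_1A\log m}T}\Big\}.
\]
Type I is available if $m=m_1$. Otherwise $T\ge Am^4$, so $\eps\le\sqrt{c_1\log m}/m^2\le1/(12m)$ and Type II is available. Since $\sum_iN_i\le T$, the hypothesis of Lemma 5 holds for every procedure. That lemma and \eqref{eq:Lm} give the lower bound, with some $c<1$.

It remains to solve for $T$. Let $L_\delta=\log(2+\min\{A,\delta^{-1}+\log A\})$, and suppose $\delta\le c^2$. By the lower bound, accuracy $\delta$ requires $T\ge c^2AL/\delta^2$. This implies $T/A\ge1/\delta$, so $L\ge L_\delta$ and $T\ge c^2AL_\delta/\delta^2$.

Conversely, take $T=\lceil CAL_\delta/\delta^2\rceil$ with $C\ge1$. Then $L\le3L_\delta+\log(2C)$. So $32\sqrt{AL/T}\le\delta$ once $C$ is a large enough universal constant. \done

\end{document}
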